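\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bi}{\mathsf{B}}
\newcommand{\Va}{\mathsf{V}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Sequential Data-Adaptive Kernel Selection for Nonparametric Prediction: Exact Oracle Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study one-step prediction of an arbitrary bounded mean sequence when the whole kernel of a sequential smoother has to be chosen from past data. We construct a cross-validated predictor whose risk is at most $1+\delta$ times that of the best nonnegative kernel smoother, of any shape and bandwidth, plus $O(\delta^{-2}\log^4T)$, where $T$ is the sample size. Up to logarithms, the excess over the oracle risk $R$ is at most $R^{2/3}$, and this exponent is optimal. For weights with absolute sum at most $\Lambda$ there is a threshold. The best possible leading constant is one for $\Lambda=1$, exceeds one for every $\Lambda>1$, and is exactly two for every $\Lambda\ge2$. A single predictor attains both exact constants. The upper bounds extend to martingale difference errors.
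\end{abstract}

\section{Introduction}

Weighted averages of past observations are a basic tool for forecasting and monitoring a data stream. Their weights are usually generated by a kernel and a bandwidth. The bandwidth is estimated, whereas the kernel is fixed in advance. This paper determines what it costs to estimate all of the weights while the data arrive.

Suppose that we observe, one after another,
\begin{equation}\label{model}
 Y_t=\mu_t+\epsilon_t,\qquad t=1,\dots,T,
\end{equation}
with unknown means $\mu=(\mu_1,\dots,\mu_T)'$ and centered errors. A \emph{predictor} is a sequence of statistics $f_t=f_t(Y_1,\dots,Y_{t-1})$, and its risk is
\[
 R(f,\mu)=\sum_{t=1}^T E(f_t-\mu_t)^2 .
\]
Errors made while a predictor is still tuning itself are therefore counted.

Steland (2010) proposed to select the bandwidth of a one-sided kernel smoother by minimizing the sum of its past squared prediction errors. He established uniform laws of large numbers for this criterion and consistency of its minimizer, for $\mu_t=m(t/T)$ with $m$ Lipschitz and bandwidths proportional to $T$. Limit distributions are given in Steland (2012). Giraitis, Kapetanios and Price (2013) study cross-validation of a down-weighting parameter under several types of structural change, and Wang, Goude and Yao (2026) aggregate a finite grid of such parameters. In all of this work the shape of the kernel is given. Steland (2010) points out, however, that the best kernel for detection depends on the unknown course of the mean. The same holds for prediction, where a wrong shape can change the order of the risk.

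There are $T-1$ unknown weights, so standard tools do not settle the matter. Convex aggregation and online regression compete with all convex combinations of lags at an additive cost of order $\sqrt{T\log T}$; see Kivinen and Warmuth (1997) and Juditsky and Nemirovski (2000). For Lipschitz $m$ the oracle risk is only $O(T^{1/3})$, and this remainder swamps it. The adaptive filters of Juditsky and Nemirovski (2009) and Ostrovskii, Harchaoui, Juditsky and Nemirovski (2018) mimic an unknown convolution filter and can be computed efficiently, but their bounds lose a logarithmic factor relative to the variance of the oracle. In nonsequential estimation, leading constant one is known for weights that are monotone in the frequency domain; see Cavalier and Tsybakov (2001) and Dalelane (2005). We know of no earlier result with leading constant one for sequential prediction with unrestricted kernel shape when the oracle risk is below $\sqrt T$.

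We obtain three results. First, among weighted averages the kernel can be learned at no first-order cost, for every bounded mean whose oracle risk is large compared with $\log^4T$. Second, the second-order cost has the exact exponent $2/3$. Third, this fails as soon as the weights may have absolute sum $\Lambda>1$. For $\Lambda\ge2$ the price of not knowing the kernel is exactly a factor two. The results are statistical: our predictor is explicit, but it does not run in polynomial time.

The proofs use several known devices: Maurey's sampling argument (Pisier, 1981), exponential weighting of forecasts (Yang, 2004), an identity for recursive ridge regression (Zhdanov and Kalnishkan, 2013), and information bounds for cumulative risk (Haussler and Opper, 1997). The idea of approximating a frequency response in relative error, using only a few sampled lags, is suggested by the sparsification of Cayley graphs, for which see Basu, Kothari, Meka and Tudose (2026), and by the Fourier sampling of Alon and Pham (2025). Sparse kernels have far too large a variance for our purpose. We therefore sample the \emph{logarithm} of the prediction error filter, and then restore a small variance by a convex program.

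Section~\ref{sec:ass} fixes the assumptions and Section~\ref{sec:cv} defines the predictor. The main results are stated in Section~\ref{sec:main}. Section~\ref{sec:ext} gives extensions and Section~\ref{sec:ill} an example. The proofs are collected in the appendix.

\section{Assumptions and Smoothers with Arbitrary Weights}\label{sec:ass}

Let $T\ge2$. Our only assumption on the mean is
\begin{equation}\label{assM}
 \mu\in[-M,M]^T .
\end{equation}
The errors are i.i.d. with
\begin{equation}\label{assE}
 E\epsilon_t=0,\qquad E\epsilon_t^2=\sigma^2>0,\qquad Ee^{x\epsilon_t}\le e^{x^2\tau^2/2}\quad(x\in\R),
\end{equation}
so that $\sigma\le\tau$. The bounds $M>0$ and $\tau$ are known. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $M,\sigma,\tau$. We put $\ell=1+\log T$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm.

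A \emph{kernel} is any vector $w=(w_1,\dots,w_{T-1})$. Together with a starting level $a\in[-M,M]$ it defines the smoother
\begin{equation}\label{smoother}
 m_t^{w,a}=a+\sum_{k=1}^{t-1}w_k(Y_{t-k}-a).
\end{equation}
As in a control chart started at its target, observations before time $1$ are replaced by $a$. Put
\[
 \calW_\Lambda=\{w:\|w\|_1\le\Lambda\},\qquad \calW_\Lambda^+=\{w\in\calW_\Lambda:w_k\ge0\text{ for all }k\}.
\]
The class $\calW_1^+$ contains the weights $K(k/h)/\sum_jK(j/h)$ for every function $K\ge0$ and every bandwidth $h$, as well as all seasonal and irregular averages. Kernels of higher order belong to $\calW_\Lambda$ for some $\Lambda>1$.

Let $S$ be the $T\times T$ shift matrix, $(Sx)_t=x_{t-1}$ with $x_0=0$. To kernels $w,v,u$ we associate the matrices $W=\sum_kw_kS^k$, $V$ and $U$. All such matrices commute, $\|W\|\le\|w\|_1$, and $\det(I-W)=1$. The risk of \eqref{smoother} is
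\[
 R(w,a,\mu)=\Bi(w,a,\mu)+\Va(w),\qquad \Bi(w,a,\mu)=\|(I-W)(\mu-a\one)\|^2,\quad \Va(w)=\sigma^2\|W\|_F^2 .
\]
The \emph{oracle risk} of a class $\calW$ is
\[
 R^*(\calW,\mu)=\inf\{R(w,a,\mu):w\in\calW,\ |a|\le M\}.
\]

Since $W^T=0$ (transposes are written with a prime), we have
\[
 I-W=e^{-\Gamma},\qquad \Gamma=\sum_{n=1}^{T-1}\frac{W^n}{n}=\sum_{k=1}^{T-1}\gamma_k(w)S^k .
\]
In signal analysis $\gamma(w)$ is known as the cepstrum. The $\ell_1$-norm is submultiplicative under convolution, so
\begin{equation}\label{cep}
 \|\gamma(w)\|_1\le\sum_{n=1}^{T-1}\frac{\|w\|_1^n}{n}\le\ell\qquad\text{for all }w\in\calW_1 .
\end{equation}
This bound is what distinguishes the value $\Lambda=1$.

\section{Sequential Cross-Validation of the Kernel}\label{sec:cv}

We cross-validate a finite list of candidates, which is fixed before any data are seen. For $A,s\in\{1,\dots,T\}$, let $\calS(A,s)$ be the set of vectors $(A/s)(\zeta_1+\dots+\zeta_s)$, where each $\zeta_i$ is zero or a signed coordinate vector of $\R^{T-1}$. We call these vectors \emph{seeds}. There are at most $(2T)^s$ of them. Put
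\[
 \varrho=\varrho(A,s)=2A\sqrt{\log(9T)/s},
\]
and let $\calG_A$ consist of $\lceil Te^A\rceil+1$ equally spaced points from $-M$ to $M$. A seed $u\in\calS(A,s)$ and a level $a\in\calG_A$ generate the following $T+2$ predictors.

\begin{itemize}
\item[(a)] The smoother $m^{u,a}$.
\item[(b)] The smoother $m^{v,a}$, where the kernel $v$ minimizes $\|V\|_F$ subject to $\|(I-V)e^{U}\|\le e^{\varrho}$.
\item[(c)] Let $v$ minimize $\|V\|_F$ subject to $\|v\|_1\le A$ and $\|V-U\|\le\varrho$. Put $x=V(Y-a\one)$, and $x_t=0$ for $t\le0$. For each $\lambda\in\{1,\dots,T\}$ take the predictor $a+x_t+\sum_k\wh\alpha_{t,k}x_{t-k}$, where $\wh\alpha_t\in\R^{T-1}$ minimizes
\[
 \sum_{i<t}\Big(Y_i-a-x_i-\sum_k\alpha_kx_{i-k}\Big)^2+\lambda\sum_k(T-k)\alpha_k^2 .
\]
\end{itemize}
The programs defining $v$ are convex, and they are feasible because one may take $V=I-e^{-U}$ and $V=U$, respectively. Their solutions are unique. A \emph{candidate} is one of these predictors, truncated to $[-M,M]$.

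Let $\pi$ be the distribution on the candidates obtained by choosing $(A,s)$, then $u$, then $a$, and then one of the $T+2$ predictors, each uniformly. With the sequential cross-validation sum $CV_t(f)=\sum_{i\le t}(Y_i-f_i)^2$, our predictor is
\begin{equation}\label{pred}
 \wh m_t=\frac{\sum_f\pi(f)\,e^{-\eta\,CV_{t-1}(f)}f_t}{\sum_f\pi(f)\,e^{-\eta\,CV_{t-1}(f)}},\qquad \eta=\frac1{4\tau^2+36M^2}.
\end{equation}

\section{Oracle Inequalities and Their Optimality for I.I.D. Errors}\label{sec:main}

\subsection{Upper bounds}

\begin{theorem}\label{th:upper}
Assume \eqref{assM} and \eqref{assE}. For every kernel $w$, every $|a|\le M$ and every $\delta\in(0,1]$,
\begin{align}
 R(\wh m,\mu)&\le(1+\delta)\{\Bi(w,a,\mu)+\Va(w)\}+C(1+\|\gamma(w)\|_1)^2\,\delta^{-2}\ell^2,\label{up1}\\
 R(\wh m,\mu)&\le(1+\delta)\{\Bi(w,a,\mu)+2\Va(w)\}+C(1+\|w\|_1)^4\,\delta^{-2}\ell^4,\label{up2}\\
 R(\wh m,\mu)&\le \Bi(w,a,\mu)+\Va(w)+C(1+\|w\|_1)\sqrt{T\ell}.\label{up3}
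\end{align}
In particular, by \eqref{cep},
\begin{equation}\label{up4}
 R(\wh m,\mu)\le(1+\delta)R^*(\calW_1,\mu)+C\delta^{-2}\ell^4 .
\end{equation}
\end{theorem}

Hence $R(\wh m,\mu)\le(1+o(1))R^*(\calW_1,\mu)$ along every sequence of bounded means with $R^*(\calW_1,\mu)/\ell^4\to\infty$. For kernels with any bounded absolute sum, \eqref{up2} says that the squared bias is retained and the variance is at most doubled. Inequality \eqref{up3} is the classical rate of convex aggregation. It is included so that one predictor covers all ranges of the oracle risk.

\begin{remark}
Add the constraint $v\in\calW_1^+$ to program (b) and discard the seeds for which it becomes infeasible. The proof of \eqref{up1} then yields a list of $\exp(C\delta^{-2}\ell^4)$ kernels in $\calW_1^+$ with the following property. For every $w\in\calW_1^+$, one member has no larger variance than $w$ and, simultaneously for all $\mu\in\R^T$, at most $1+\delta$ times its squared bias. For fixed $\delta$, quasi-polynomially many candidates thus suffice.
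\end{remark}

\subsection{Lower bounds and exact constants}

In this subsection the errors are i.i.d. $N(0,\sigma^2)$. For $\kappa\ge0$ define the best possible remainder
\[
 \Delta_T(\kappa,\calW)=\inf_f\ \sup_{\mu\in[-M,M]^T}\{R(f,\mu)-\kappa R^*(\calW,\mu)\},
\]
where the infimum is over all predictors. Clearly $\Delta_T(\kappa,\calW_\Lambda^+)\le\Delta_T(\kappa,\calW_\Lambda)$.

The first lower bound matches \eqref{up3} and \eqref{up4} up to logarithms.

\begin{theorem}\label{th:rem}
There are $\delta_0>0$ and $T_0$ such that for all $T\ge T_0$ and $0\le\delta\le\delta_0$,
\[
 \Delta_T(1+\delta,\calW_1^+)\ge c\min\{\delta^{-2},\sqrt T\}.
\]
\end{theorem}

The second shows that beyond $\Lambda=1$ the leading constant must increase.

\begin{theorem}\label{th:const}
Let $\Lambda>1$ and $1\le\kappa<3-2/\min\{\Lambda,2\}$. Then there is $\beta>0$ such that $\Delta_T(\kappa,\calW_\Lambda^+)\ge T^\beta$ for all large $T$.
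\end{theorem}

Let $\kappa^*(\Lambda)$ be the infimum of all $\kappa$ with $\Delta_T(\kappa,\calW_\Lambda)\le T^{o(1)}$ as $T\to\infty$. The three theorems together give our main result.

\begin{theorem}\label{th:main}
\begin{itemize}
\item[(i)] We have
\[
 \kappa^*(1)=1,\qquad 1<3-\frac2\Lambda\le\kappa^*(\Lambda)\le2\quad(1<\Lambda<2),\qquad \kappa^*(\Lambda)=2\quad(2\le\Lambda<\infty).
\]
\item[(ii)] With $R^*=R^*(\calW_1,\mu)$,
\[
 R(\wh m,\mu)-R^*\le C\min\big\{(R^*)^{2/3}\ell^{4/3}+\ell^4,\ \sqrt{T\ell}\big\}.
\]
If $0\le\alpha<2/3$, no predictor satisfies $R(f,\mu)-R^*\le(1+R^*)^\alpha\,T^{o(1)}$ uniformly over \eqref{assM}.
\end{itemize}
Both statements also hold with $\calW_\Lambda^+$ in place of $\calW_\Lambda$.
\end{theorem}

\begin{remark}
The factor two has a simple source. Weights with total mass above one can track many slowly exploding oscillations. The oracle knows their frequencies and growth rates, and pays only for learning their amplitudes and phases. The statistician has to learn both sets of parameters to about the same precision. The exact value of $\kappa^*(\Lambda)$ for $1<\Lambda<2$ remains open, as do the exact powers of $\ell$.
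\end{remark}

\section{Extensions to Dependent Data and Other Smoothers}\label{sec:ext}

The proof of Theorem~\ref{th:upper} uses \eqref{assE} only conditionally on $\epsilon_1,\dots,\epsilon_{t-1}$. The theorem therefore holds for martingale differences that satisfy the conditional version of \eqref{assE}. By conditioning, it also holds when $\mu$ is any process bounded by $M$ and independent of the errors. No stationarity or mixing of that process is needed.

Inequality \eqref{up1} gives leading constant one for many kernels outside $\calW_1$. If $I-W=(I-W_1)\cdots(I-W_d)$ with all $w_i\in\calW_1$, then the cepstra add and $\|\gamma(w)\|_1\le d\ell$. This covers repeated smoothing of residuals, which produces kernels of higher order. The same bound holds if $I-W$ is a product of $d$ factors $(I-z_iS)^{\pm1}$ with $|z_i|\le1$, since each factor contributes $\pm z_i^k/k$ to $\gamma_k$. In both cases the remainder is $Cd^2\delta^{-2}\ell^4$, and $d$ need not be known.

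Finally, Steland (2010) also considers the normed smoother $\bar m_t=N_t^{-1}\sum_{k<t}w_kY_{t-k}$, where $N_t=\sum_{k<t}w_k$; it may be defined arbitrarily if $N_t=0$. Let $w$ be a probability vector on $\{1,\dots,h\}$. Then $m_t^{w,a}=N_t\bar m_t+(1-N_t)a$, and convexity gives
\[
 R^*(\calW_1^+,\mu)\le R(w,\mu_1,\mu)\le R(\bar m,\mu)+\sum_{t\le h}(\mu_t-\mu_1)^2 .
\]
So \eqref{up4} applies to normed smoothers with this extra term. The term vanishes if no change occurs during the first $h$ steps, and it is $O(h^3/T^2)$ for a Lipschitz trend.

\section{Illustration: A Periodic Disturbance after a Change}\label{sec:ill}

Consider a process that leaves its target $\mu_0\in[-M,M]$ through a periodic disturbance of slowly varying size, such as daily shading of a solar module. Let
\[
 \mu_t=\mu_0+m(t/T)\,\chi_t
\]
satisfy \eqref{assM}. Here $m$ has Lipschitz constant one and vanishes on $(-\infty,0]$, and the pattern $|\chi_t|\le1$ has unknown period $p\le T$.

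The kernel with weights $1/h$ at the lags $p,2p,\dots,hp$, started at $\mu_0$, has risk at most $h^2p^2/T+\sigma^2T/h$. Taking $h=\lceil(T/p)^{2/3}\rceil$ gives $R^*(\calW_1^+,\mu)=O(T^{1/3}p^{2/3})$. For fixed $p$, our predictor thus has risk $O(T^{1/3})$, and it exceeds the oracle risk by $O(T^{2/9}\ell^{4/3})$.

Selecting the bandwidth of a standard kernel cannot achieve this. Take $\chi_t=(-1)^t$, $m(x)=\max\{x,0\}$ and any nonincreasing $w\in\calW_1^+$. The alternating sum $\sum_{k<t}w_k(\mu_{t-k}-\mu_0)$ is zero or has the sign opposite to $\mu_t-\mu_0$. The contribution $(a-\mu_0)(1-N_t)$ of the starting level has constant sign. Hence the bias is at least $t/T$ in absolute value at every second time point. The risk is of order $T$ for all such kernels and all bandwidths.

\appendix
\section{Proofs}

We start with two standard lemmas and include their proofs.

\begin{lemma}\label{lem:ew}
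Every candidate $f$ satisfies $R(\wh m,\mu)\le R(f,\mu)+\eta^{-1}\log(1/\pi(f))$.
\end{lemma}

\begin{proof}
Put
\[
 Z_t=\sum_f\pi(f)\exp\Big(-\eta\sum_{i\le t}\{(Y_i-f_i)^2-(Y_i-\wh m_i)^2\}\Big),
\]
and let $\pi_t(f)$ be the normed weights in \eqref{pred}. By \eqref{assE}, the conditional expectation of $Z_t/Z_{t-1}$ given the past is at most $\sum_f\pi_t(f)e^{g(f_t)}$, where
\[
 g(y)=-\eta(y-\mu_t)^2+\eta(\wh m_t-\mu_t)^2+2\eta^2\tau^2(y-\wh m_t)^2 .
\]
On $[-M,M]$ we have $g''\le-\eta$ and $(g')^2\le36\eta^2M^2\le\eta$. So $e^g$ is concave there, and the sum is at most $e^{g(\wh m_t)}=1$. Thus $E\log Z_T\le\log EZ_T\le0$. Bounding $Z_T$ from below by one summand gives the claim.
\end{proof}

\begin{lemma}\label{lem:seed}
If $\|w\|_1\le A$, there is $u\in\calS(A,s)$ with $\|W-U\|\le\varrho(A,s)$.
\end{lemma}

\begin{proof}
Draw $\zeta_1,\dots,\zeta_s$ independently. Each equals $\operatorname{sign}(w_k)$ times the $k$th coordinate vector with probability $|w_k|/A$, and zero with the remaining probability. The resulting seed $u$ has mean $w$. The matrix $W-U$ is a corner of a circulant of order $2T$, so
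\[
 \|W-U\|\le\max_{\omega^{2T}=1}\Big|\sum_k(w_k-u_k)\omega^k\Big| .
\]
By Hoeffding's inequality, each of the $4T$ real and imaginary parts exceeds $\varrho/\sqrt2$ in absolute value with probability at most $2\exp(-s\varrho^2/(4A^2))=2/(9T)$. These probabilities sum to less than one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
In each part we choose integers $1\le A\le s$ such that $\|I-W\|\le e^A$ and $s\ell$ is at most a constant times the asserted remainder. Since $R(\wh m,\mu)\le4M^2T$, we may assume $s\le T$ and $\Bi(w,a,\mu)\le4M^2T$.

Rounding $a$ to $\calG_A$ moves it by at most $Me^{-A}/T$. This increases $\Bi^{1/2}$ by at most $M/\sqrt T$, and hence $\Bi$ by at most $5M^2$. So we may also assume $a\in\calG_A$. By Lemma~\ref{lem:ew}, every candidate $f$ with parameters $(A,s)$ satisfies
\begin{equation}\label{cost}
 R(\wh m,\mu)\le R(f,\mu)+Cs\ell .
\end{equation}
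Truncation does not increase the risk, so it remains to find a good predictor among (a)--(c). Write $R=R(w,a,\mu)$.

\medskip\noindent\emph{Proof of \eqref{up1}.}
Take $A=\max\{1,\lceil\|\gamma(w)\|_1\rceil\}$ and $s=\lceil144A^2\delta^{-2}\log(9T)\rceil$, so that $\varrho\le\delta/6$. Lemma~\ref{lem:seed}, applied to $\gamma(w)$, gives a seed with $\|\Gamma-U\|\le\varrho$. Since $(I-W)e^U=e^{U-\Gamma}$, the kernel $w$ is feasible in program (b). The solution $v$ therefore has $\Va(v)\le\Va(w)$. Moreover,
\[
 I-V=\{(I-V)e^U\}\,e^{\Gamma-U}\,(I-W),
\]
so $\|(I-V)y\|\le e^{2\varrho}\|(I-W)y\|$ for all $y$. Thus $R(v,a,\mu)\le e^{4\varrho}R\le(1+\delta)R$.

\medskip\noindent\emph{Proof of \eqref{up2}.}
Take
\[
 A=\max\{1,\lceil\|w\|_1\rceil\},\qquad \lambda=\lceil8(M^2+\tau^2)A^2\ell^2/\delta\rceil,\qquad s=\lceil C_1A^4\ell^3/\delta^2\rceil .
\]
We choose $C_1=C_1(M,\sigma,\tau)$ so large that
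\begin{equation}\label{par}
 \max\{A,\lambda\}\le s,\qquad 16A\varrho\le\delta,\qquad 64\lambda\varrho^2\le\delta\sigma^2 .
\end{equation}
Let $u$ be the seed that Lemma~\ref{lem:seed} provides for $w$. Then $w$ is feasible in program (c). The solution $v$ satisfies $\|V\|\le A$, $\|V\|_F\le\|W\|_F$ and $\|W-V\|\le2\varrho$.

\emph{Step 1: a small correction of $v$ is almost as good as $w$.}
Define $N$ by $I+N=(I-W+V)^{-1}$. Then $\|N\|\le4\varrho\le1$ and $(I+N)(I-W)=I-(I+N)V$. Put
\[
 H=N(I+N)V=\sum_{k\ge1}\alpha_kS^k,\qquad \wt W=V+HV .
\]
Multiplying out shows that
\[
 I-\wt W=(I+NV)(I+N)(I-W).
\]
The first two factors have a product of norm at most $e^{8A\varrho}$. Also $\|H\|_F\le8\varrho\|W\|_F$, and so $\|\wt W\|_F\le e^{8A\varrho}\|W\|_F$. By \eqref{par},
\begin{equation}\label{comp}
 R(\wt w,a,\mu)+\lambda\|H\|_F^2\le e^\delta R+\delta R\le(1+3\delta)R .
\end{equation}

\emph{Step 2: the cost of learning the correction.}
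Let $y=Y-a\one-x$. Let $X$ be the matrix with columns $S^kx/\sqrt{\lambda(T-k)}$, $1\le k<T$, and rows $X_t'$. Put
\[
 g_t=\sum_k\wh\alpha_{t,k}x_{t-k},\qquad d_t=1+X_t'\Big(I+\sum_{i<t}X_iX_i'\Big)^{-1}X_t .
\]
Recursive ridge regression satisfies, for any $X$ and $y$, the identities
\begin{equation}\label{ridge}
 \sum_t\frac{(y_t-g_t)^2}{d_t}=\min_\beta\{\|y-X\beta\|^2+\|\beta\|^2\},\qquad \prod_td_t=\det(I+XX');
\end{equation}
see Zhdanov and Kalnishkan (2013). They follow by factoring the $N(0,I+XX')$ density into its conditional densities, which have means $g_t$ and variances $d_t$.

Insert $\beta_k=\alpha_k\sqrt{\lambda(T-k)}$. Then $y-X\beta=(I-\wt W)(Y-a\one)$, whose expected squared norm is $T\sigma^2+R(\wt w,a,\mu)$, and $\|\beta\|^2=\lambda\|H\|_F^2$. The error $e_t=a+x_t+g_t-\mu_t$ and the number $d_t$ are functions of the past, and $y_t-g_t=\epsilon_t-e_t$. Take expectations in \eqref{ridge}, and use \eqref{comp} and $1-1/d\le\log d$. This gives
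\begin{equation}\label{weighted}
 E\sum_t e_t^2/d_t\le(1+3\delta)R+\sigma^2E\log\det(I+XX').
\end{equation}

\emph{Step 3: the determinant costs one more copy of the variance.}
Let $F=I-W$. We have $\det F=1$, and $\log\det Q\le\operatorname{tr}Q-T$ for every positive definite $T\times T$ matrix $Q$. Hence
\[
 \log\det(I+XX')=\log\det(FF'+FXX'F')\le\|W\|_F^2+\|FX\|_F^2\le\|W\|_F^2+\frac\ell\lambda\|Fx\|^2 .
\]
Since $Fx=VF(Y-a\one)$,
\[
 E\|Fx\|^2\le A^2\,\Bi(w,a,\mu)+\sigma^2(1+A)^2\|V\|_F^2\le4A^2R .
\]
By the choice of $\lambda$, the right side of \eqref{weighted} is at most $(1+4\delta)R+\Va(w)$.

\emph{Step 4: removing the weights.}
With probability at least $1-1/T$ we have $\max_t|\epsilon_t|\le2\tau\sqrt\ell$. On this event $x_t^2\le8A^2(M^2+\tau^2)\ell$ for all $t$, and so $d_t\le1+\|X_t\|^2\le1+\delta$. Off this event the truncated predictor has loss at most $4M^2T$. Its risk is therefore at most
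\[
 (1+\delta)\{(1+4\delta)R+\Va(w)\}+4M^2\le(1+9\delta)\{R+\Va(w)\}+4M^2 .
\]
Apply \eqref{cost} and replace $\delta$ by $\delta/9$.

\medskip\noindent\emph{Proof of \eqref{up3}.}
Take $A=\max\{1,\lceil\|w\|_1\rceil\}$ and $s=\lceil A\sqrt{T/\ell}\,\rceil$. Draw $u$ as in Lemma~\ref{lem:seed}, independently of the data. Given the data, $m_t^{u,a}$ is an average of $s$ independent terms with mean $m_t^{w,a}$. So the mean of $R(u,a,\mu)$ is at most $R+A^2T(4M^2+\sigma^2)/s$. Some seed does at least this well, and \eqref{cost} completes the proof.
\end{proof}

For the lower bounds we rescale to $\sigma=1$. A power series $w(z)=\sum_{k\ge1}w_kz^k$ with summable coefficients defines a kernel through its first $T-1$ coefficients, and $\|I-W\|\le\sup_{|z|=1}|1-w(z)|$. The next lemma reduces both lower bounds to estimates of a mutual information $\mathcal I$.

\begin{lemma}\label{lem:red}
Fix $\alpha>0$. Let $\theta$ be a random parameter indexing kernels $w^\theta\in\calW$, and let $\psi_k^\theta$ be the coefficients of $w^\theta(z)/(1-w^\theta(z))$. Suppose that for some $q>0$ and all $\theta$,
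\begin{equation}\label{redcond}
 \|I-W^\theta\|^2\le1+q,\qquad q+2\sum_{k<T}(\psi_k^\theta)^2\le T^{-\alpha}.
\end{equation}
Let $\mathcal I$ be the mutual information between $\theta$ and
\begin{equation}\label{AR}
 Y=\sqrt{1+q}\,(I-W^\theta)^{-1}Z,
\end{equation}
where $Z\sim N(0,I)$ is independent of $\theta$. If $T\ge T_0(M,\alpha)$, then
\[
 \Delta_T(\kappa,\calW)\ge2\mathcal I-(\kappa-1)Tq-1
\]
whenever the right side is positive.
\end{lemma}

\begin{proof}
Let $\Sigma_\theta$ be the covariance matrix of \eqref{AR} given $\theta$. The first condition says that $\Sigma_\theta-I$ is positive semidefinite. Draw $\mu\sim N(0,\Sigma_\theta-I)$ given $\theta$, and add independent standard normal errors. Then $(\theta,Y)$ has the law described by \eqref{AR}.

Let $g_t$ be a square integrable function of $(\theta,Y_1,\dots,Y_{t-1})$. Computing $E(Y_t-g_t)^2$ once from \eqref{model} and once from \eqref{AR} gives
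\[
 E(\mu_t-g_t)^2=q+E\{(W^\theta Y)_t-g_t\}^2 .
\]
In particular, $ER(w^\theta,0,\mu)=Tq$.

Now let $f$ be a predictor. We may assume $|f_t|\le M$. Let $Q$ be the law under which $Y_t$ is $N(f_t,1+q)$ given the past, and let $P_\theta$ be the law of $Y$ given $\theta$. Then
\[
 ER(f,\mu)-Tq=E\|W^\theta Y-f\|^2=2(1+q)\,E\,\mathrm{KL}(P_\theta\|Q)\ge2\mathcal I .
\]

By the second condition, $\operatorname{Var}(\mu_t\mid\theta)\le T^{-\alpha}$. So the event $\mathcal B=\{\max_t|\mu_t|\le M\}$ fails with probability at most $2T\exp(-M^2T^\alpha/2)$. Since $ER(f,\mu)^2=O(T^2)$, we have $E\{R(f,\mu)1_{\mathcal B^c}\}\le1$ for large $T$. Consequently
\[
 E\big[\{R(f,\mu)-\kappa R^*(\calW,\mu)\}1_{\mathcal B}\big]\ge Tq+2\mathcal I-1-\kappa Tq ,
\]
which proves the claim.
\end{proof}

Both constructions use the exponential kernel
\[
 G_b(z)=\frac{z}{b-(b-1)z}=\sum_{k\ge1}b^{-1}(1-1/b)^{k-1}z^k,\qquad b\ge2 .
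\]
Its coefficients sum to one and their squares to at most $1/b$. On $|z|=1$ we have $\re(1/G_b)=1-b|1-z|^2/2$, and
\begin{equation}\label{geo}
 |G_b|^2=\frac1{1+b(b-1)|1-z|^2},\qquad \re G_b=|G_b|^2\re\frac1{G_b}\ge|G_b|^2-\frac1{2(b-1)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:rem}]
Let $c_1\in(0,1]$ be an absolute constant, to be fixed in Step 3. Let $J$ be an integer with $25\le J\le\sqrt{c_1T/2}$. Put
\[
 b=\lfloor c_1T/J^2\rfloor\ge2,\qquad h=2bJ\le T/2,\qquad r=J^{-1/2}\le1/5 .
\]

\emph{Step 1: the prior.}
For $\theta\in\R^J$ write $\Theta(z)=\sum_{j=0}^{J-1}\theta_jz^j$. Let $\mathcal E$ be the set of $\theta$ such that $\max_j|\theta_j|\le1$ and the real and imaginary parts of $\Theta$ are at most $\sqrt J$ in absolute value at all $7J$th roots of unity.

By the inequality of \v Sid\'ak (1967), the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So $\mathcal E$ has standard Gaussian measure at least $0.68^{15J}\ge e^{-6J}$. Let $\theta$ be standard Gaussian conditioned on $\mathcal E$. Bernstein's inequality for the derivative of a polynomial gives $\sup|\Theta|\le\sqrt{2J}+(\pi/7)\sup|\Theta|$ on the unit circle. Hence $\sup|\Theta|\le3\sqrt J$.

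\emph{Step 2: the kernels.}
With $P(z)=(b^{-1}\sum_{k=0}^{b-1}z^k)^2$, define
\[
 w^\theta(z)=\tfrac14G_h(z)+rG_b(z)+u^\theta(z),\qquad u^\theta(z)=\frac{zP(z)\Theta(z^{2b})}{60J}.
\]
On the unit circle $|P|\le\min\{1,4/(b^2|1-z|^2)\}\le5|G_b|^2$, so $|u^\theta|\le r|G_b|^2/4$.

The coefficients of $u^\theta$ form $J$ disjoint blocks in $\{1,\dots,h\}$ and are at most $1/(30h)$ in absolute value. In this range those of $G_h/4$ are at least $1/(4eh)$. Thus $w^\theta$ has nonnegative coefficients, with sum at most $1/4+5r/4\le1/2$.

By \eqref{geo},
\[
 \re w^\theta\ge\tfrac14|G_h|^2+\tfrac34r|G_b|^2-\frac1{4h}-\frac rb,\qquad |w^\theta|^2\le\tfrac18|G_h|^2+\tfrac{25}8r^2|G_b|^2 .
\]
It follows that $|1-w^\theta|^2\le1+q$ with $q=3r/b$, and $Tq\le6J^{3/2}/c_1$. By Parseval's identity, $\sum_k(w_k^\theta)^2\le q$, and so $\sum_k(\psi_k^\theta)^2\le4q$. As $q=O(T^{-1/4})$, condition \eqref{redcond} holds with $\alpha=1/5$ for large $T$.

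\emph{Step 3: the information.}
Let $p_\theta$ be the density of $P_\theta$, and put $\mathcal A(\theta,\vartheta)=\int\sqrt{p_\theta p_\vartheta}$. If $d_1,\dots,d_T$ are the singular values of $N=(I-W^\vartheta)(I-W^\theta)^{-1}$, then
\[
 \mathcal A(\theta,\vartheta)=\prod_i\Big(\frac{2d_i}{1+d_i^2}\Big)^{1/2}.
\]
All $d_i$ lie in $[1/3,3]$. On this interval $\log\{(1+d^2)/(2d)\}$ is at least a positive absolute constant times $d^2-1-2\log d$. Since $N$ is triangular with unit diagonal,
\[
 \sum_i(d_i^2-1-2\log d_i)=\|N-I\|_F^2\ge\tfrac49\|W^\theta-W^\vartheta\|_F^2\ge\frac49\cdot\frac T2\cdot\frac{\|\theta-\vartheta\|^2}{(60J)^2\,2b}.
\]
Here we used that the squared coefficients of $P$ sum to at least $1/(2b)$. Hence $\mathcal A(\theta,\vartheta)\le\exp(-c_2\|\theta-\vartheta\|^2/c_1)$ with an absolute constant $c_2>0$.

Let $\vartheta$ be an independent copy of $\theta$. We use the bound of Haussler and Opper (1997),
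\[
 \mathcal I\ge-E_\theta\log E_\vartheta\,\mathcal A(\theta,\vartheta).
\]
It follows from the variational formula for the relative entropy of the posterior with respect to the prior, with test function $\frac12\log p_\theta(Y)$, and Jensen's inequality. By Step 1, $E_\vartheta\mathcal A(\theta,\vartheta)\le e^{6J}(1+2c_2/c_1)^{-J/2}$. Fix $c_1$ so that $1+2c_2/c_1\ge e^{14}$. Then $\mathcal I\ge J$.

\emph{Step 4: conclusion.}
Let $\delta_0=c_1/30$ and $J=\lfloor\min\{(c_1/(6\delta))^2,\sqrt{c_1T/2}\}\rfloor$. This is an admissible choice for large $T$. Lemma~\ref{lem:red} gives
\[
 \Delta_T(1+\delta,\calW_1^+)\ge2J-6\delta J^{3/2}/c_1-1\ge J-1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:const}]
Choose $1<L<\min\{\Lambda,2\}$ and $0<\beta<1/18$ such that
\begin{equation}\label{choice}
 (\kappa-1)\frac{L}{2(L-1)}<1-18\beta .
\end{equation}
In this proof $T$ is large, constants may depend on $L$ and $\beta$, and all bounds are uniform in $\theta$. Put $p=\lfloor T^\beta\rfloor$ and $D=T^{1/2-\beta}$. Define $g$ and $b$ by $(1+g)^{T/p}=D$ and $b=(L-1)/g$. Then
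\begin{equation}\label{bsize}
 \frac Tb\sim\frac{p\log D}{L-1}.
\end{equation}

\emph{Step 1: the kernels.}
Write $G=G_b(z^p)$. For $\theta\in[0,p^{-2}]^p$ let
\[
 w^\theta(z)=LG+G^2\sum_{k=0}^{p-1}\theta_kz^k .
\]
The coefficients are nonnegative, with sum at most $L+1/p\le\Lambda$. By \eqref{geo} and $L^2<2L$, on the unit circle
\[
 |1-w^\theta|^2\le1+\frac L{b-1}-\big\{2(L-1/p)-(L+1/p)^2\big\}|G|^2\le1+q,\qquad q=\frac L{b-1}.
\]

\emph{Step 2: growth of the impulse response.}
Put $\rho=1-1/b$. For $\theta=0$,
\[
 1-w^0(z)=\frac{1-(1+g)z^p}{1-\rho z^p}.
\]
Define $r\in(0,1)$ by $r^{-p}=(1+g)e^{p/T}$, so that $r^{-T}=eD$. At $z=r$ the numerator is $1-e^{-p/T}$ and the denominator is $O(p\ell/T)$. Also $0\le w^\theta(r)-w^0(r)\le1/p$. Therefore $1-w^\theta(r)\ge c/\ell$.

For a power series with nonnegative coefficients, the sum of the coefficients of order below $T$ is at most $eD$ times its value at $r$. For $1/(1-w^\theta)$ this sum is thus at most $CD\ell$. Let $\nu_k^\theta$ be the coefficients of $G^2/(1-w^\theta)$. Both this series and $w^\theta/(1-w^\theta)$ contain a factor $G$, so Young's inequality gives
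\begin{equation}\label{l2}
 \sum_{k<T}\{(\psi_k^\theta)^2+(\nu_k^\theta)^2\}\le CD^2\ell^2/b\le CT^{-\beta}\ell^3 .
\end{equation}
In particular \eqref{redcond} holds with $\alpha=\beta/2$.

Further, $\nu_k^\theta\ge\nu_k^0$, and evaluating the difference at $r$ gives
\[
 \sum_{k<T}(\nu_k^\theta-\nu_k^0)\le CD\ell^2/p=o(D).
\]
The sequence $\nu^0$ is supported on the multiples of $p$, with
\[
 \nu_{jp}^0=\frac{(1+g)^{j-1}-\rho^{j-1}}{bL},\qquad j\ge1 .
\]
Since $gb\le1$, this is at least $cD/b$ for $T/p-2b\le j\le T/p-b$. Hence, whenever $\omega^p=1$,
\begin{equation}\label{partial}
 \Big|\sum_{k\le T-i}\nu_k^\theta\omega^k\Big|\ge cD,\qquad 1\le i\le bp .
\end{equation}

\emph{Step 3: the data determine $\theta$ accurately.}
Let $Y$ be given by \eqref{AR}, and put $x=G_b(S^p)^2Y$. Let $X$ have columns $x,Sx,\dots,S^{p-1}x$. Then
\[
 (I-W^0)Y=X\theta+\sqrt{1+q}\,Z,\qquad x_t=\sqrt{1+q}\sum_{k=1}^{t-1}\nu_k^\theta Z_{t-k}.
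\]
By \eqref{l2}, $Ex_t^2\le1$. Each coordinate of $X'Z$ is a sum of martingale differences, so $E\|X'Z\|^2\le pT$. Thus $\|X'Z\|\le p\sqrt T$ with probability $1-o(1)$.

For $\omega^p=1$ put $\xi_\omega=\sum_{t\le T}\omega^tx_t$. By \eqref{partial},
\[
 E|\xi_\omega|^2\ge c\,bpD^2\ge cTD^2/\ell .
\]
The real and imaginary parts of $\xi_\omega$ are Gaussian, and one of them has at least half of this variance. So $P(|\xi_\omega|\le2\sqrt TD/p^2)\le C\sqrt\ell/p^2$. With probability $1-o(1)$, all $p$ numbers $|\xi_\omega|$ therefore exceed $2\sqrt TD/p^2$.

For any unit vector $y\in\R^p$, Parseval's identity provides a $p$th root of unity $\omega$ with $|\sum_ky_k\omega^k|\ge1$. For this $\omega$,
\[
 \sqrt T\,\|Xy\|\ge\Big|\sum_t\omega^t(Xy)_t\Big|=\Big|\sum_ky_k\omega^k\sum_{t\le T-k}\omega^tx_t\Big|\ge|\xi_\omega|-\sqrt p\sum_{t>T-p}|x_t| .
\]
The subtracted term has mean at most $p^{3/2}=o(\sqrt TD/p^2)$. Hence the smallest singular value of $X$ is at least $D/p^2$ with probability $1-o(1)$. On these events the least squares estimator $\wh\theta$, which is a function of $Y$, satisfies
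\[
 \|\wh\theta-\theta\|=\sqrt{1+q}\,\|(X'X)^{-1}X'Z\|\le2p^5\sqrt T/D^2\le2T^{-1/2+7\beta}.
\]

\emph{Step 4: conclusion.}
Let $\theta$ be uniform on the grid of mesh $5T^{-1/2+7\beta}$ in $[0,p^{-2}]^p$. The grid has at least $(T^{1/2-9\beta}/5)^p$ points. By Step 3, rounding $\wh\theta$ recovers $\theta$ with probability $1-o(1)$. Fano's inequality and \eqref{bsize} give
\[
 2\mathcal I\ge(1-18\beta-o(1))\,p\log T,\qquad Tq\le\frac{L}{2(L-1)}\,p\log T .
\]
By \eqref{choice} and Lemma~\ref{lem:red}, $\Delta_T(\kappa,\calW_\Lambda^+)\ge cp\log T\ge T^\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(i) Inequality \eqref{up4} gives $\kappa^*(1)\le1$. Theorem~\ref{th:rem} with $\delta=0$ gives $\kappa^*(1)\ge1$, because $\Delta_T$ is nonincreasing in $\kappa$. Inequality \eqref{up2} gives $\kappa^*(\Lambda)\le2$, and Theorem~\ref{th:const} gives the remaining lower bounds.

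(ii) The upper bound follows from \eqref{up3} and from \eqref{up4} with $\delta=\min\{1,(\ell^4/R^*)^{1/3}\}$. For the last assertion use the inequality
\[
 Kx^\alpha\le\delta x+K^{1/(1-\alpha)}\delta^{-\alpha/(1-\alpha)}
\]
with $x=1+R^*$, $K=T^{o(1)}$ and $\delta=T^{-1/4}$. A predictor as described would give
\[
 \Delta_T(1+\delta,\calW_1)\le T^{\alpha/(4-4\alpha)+o(1)}=o(\sqrt T),
\]
contradicting Theorem~\ref{th:rem}.

The upper bounds were proved for $\calW_\Lambda$ and the lower bounds for $\calW_\Lambda^+$, so the statements hold for both classes.
\end{proof}

\end{document}
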